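# Data-Driven Continuous-Time LQR: Short Proofs from One Lyapunov Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gießler, Thömmes, and Hohmann showed that a policy iteration, five convex programs, and two gradient flows recover the continuous-time LQR gain from noise-free data. We give short, self-contained proofs of these eight results under the original hypotheses: stabilizability, detectability, rank conditions on the data, a stabilizing initial gain for the iteration and the flows, and observability for one program. The main step is to replace the set of stabilizing gains by the closed set of pairs of a gain and a positive semidefinite matrix that satisfy the Lyapunov inequality. Completing a square then shows that the sublevel sets of the cost are compact, with no estimate of its growth. Kleinman's theorem, coercivity of the cost, semidefinite duality, and solvability of the Riccati equation are not assumed. The argument also shows that the stationarity constraint in one of the programs is redundant.

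**Index Terms.** Linear quadratic regulator (LQR), data-driven control, Lyapunov inequality, policy iteration, policy gradient.

## I. Introduction

The optimal state feedback of a linear system can be computed from measured trajectories in place of a model. Two common descriptions of the data are the closed-loop (CL) parameterization and the integral reinforcement learning (IRL) parameterization. Gießler, Thömmes, and Hohmann [1] study both in continuous time. Their main result, spread over eight theorems, is that their policy iteration (PI), convex programs, and gradient flows all return the LQR gain. Their proofs reduce the three kinds of method to three separate parts of model-based theory, which are quoted. Here one elementary lemma takes the place of all three.

*Literature Review:* The CL parameterization is due to De Persis and Tesi [2], and the IRL equations used below come from [3], [4]. Projected gradient descent under the CL parameterization is proposed in [5] for discrete time. In [6, Lemma 3], such a descent is identified with a preconditioned model-based descent.

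On the model-based side, convergence of PI is Kleinman's theorem [7]. Exactness of the convex programs goes back to Willems [8], and [9] gives a recent account through duality. The gradient flows require compact sublevel sets. In [10, Lemma 3.3], these come from two arguments: a subsequence argument at the stability boundary, and a lower bound on the smallest eigenvalue of a Gramian for large gains. The same division appears in [11, Lemma 3.8] for positive definite state weights, and the Gramian bound recurs in [12, Lemma 5.2]. The flow theorems of [1] rest on [10].

### A. Contributions

1. We obtain compactness of the sublevel sets by projecting a closed and bounded set (Lemma 1). One descent argument then covers PI and both flows.
2. Under the CL parameterization, four identities for a single matrix (Lemma 4) replace the Lagrangian computation, the verification of the Moore–Penrose conditions, and the separate gradient computation in [1].
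3. We prove exactness of the five convex programs directly, and show that $(T-n)n$ scalar equality constraints can be deleted from one of them. Here $T$ is the number of samples and $n$ is the state dimension.

Since [1] does not single out one of its eight theorems, we prove all of them, as listed in Table I. The results that [1] restates from other work, including the Riccati flow and value iteration of [4], are not treated.

**Table I. The results of [1] and their counterparts.**

| Result in [1] | Basis of the proof in [1] | Here |
|---|---|---|
| PI (Th. 7) | KKT conditions, pseudoinverse identities, Kleinman's theorem | Theorem 1 |
| Gramian programs (Ths. 11, 16) | quoted model-based program | Theorem 2 |
| Inverse Riccati program (Th. 12) | relaxation of a nonconvex program | Theorem 3 |
| Riccati programs (Ths. 14, 15) | quoted model-based program | Theorem 4 |
| Gradient flows (Ths. 17, 18) | coercivity and gradient formula from [10] | Theorems 5, 6 |

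### B. Paper Organization

Section II contains the model-based argument, and Section III the linear algebra of the data. Sections IV, V, and VI treat PI, the convex programs, and the flows, and are independent of one another. Section VII attributes the ingredients, and Section VIII concludes.

### C. Notation

We write $\mathbb S^n$ for the real symmetric $n\times n$ matrices, $\succeq$ and $\succ$ for their semidefinite and definite order, $M^\dagger$ for the Moore–Penrose inverse, and $\langle M,N\rangle=\operatorname{tr}(M^\top N)$. A matrix constrained to be positive semidefinite is understood to be symmetric.

## II. Preliminaries

### A. Linear Quadratic Regulator

The plant is
$$\dot x=Ax+Bu,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\tag{1}$$
with weights $Q\succeq0$ and $R\succ0$. Let $A_K=A-BK$, and let $\mathcal K$ be the open set of gains for which $A_K$ is Hurwitz. Stabilizability and detectability are assumed throughout, in the following form.

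**Assumption 1.** The set $\mathcal K$ is nonempty. If $Av=\lambda v$, $\operatorname{Re}\lambda\ge0$, and $Qv=0$, then $v=0$.

For $P\in\mathbb S^n$ and $K,E\in\mathbb R^{m\times n}$, define
$$\begin{aligned}
\mathcal L(K,P)&=A_K^\top P+PA_K+Q+K^\top RK, & \kappa(P)&=R^{-1}B^\top P,\\
\mathcal R(P)&=A^\top P+PA-PBR^{-1}B^\top P+Q, & \rho(E)&=E^\top RE.
\end{aligned}$$
Note that $\langle\rho(E),Y\rangle>0$ whenever $E\neq0$ and $Y\succ0$. Completing the square gives
$$\mathcal L(K,P)=\mathcal R(P)+\rho\bigl(K-\kappa(P)\bigr).\tag{2}$$

For $K\in\mathcal K$, the matrices
$$P_K=\int_0^\infty e^{A_K^\top t}(Q+K^\top RK)e^{A_Kt}\,dt\succeq0,\qquad Y_K=\int_0^\infty e^{A_Kt}e^{A_K^\top t}\,dt\succ0$$
are the unique solutions of the linear equations $\mathcal L(K,P)=0$ and $A_KY+YA_K^\top+I=0$. They are therefore rational in $K$ and smooth on $\mathcal K$. The LQR cost is $f_K=\operatorname{tr}P_K$.

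For $K\in\mathcal K$ and any $P\in\mathbb S^n$, integrating the derivative of $e^{A_K^\top t}Pe^{A_Kt}$ gives
$$P_K-P=\int_0^\infty e^{A_K^\top t}\mathcal L(K,P)e^{A_Kt}\,dt.\tag{3}$$
Its trace is
$$f_K-\operatorname{tr}P=\langle\mathcal L(K,P),Y_K\rangle.\tag{4}$$

### B. The Lyapunov Inequality

Consider the set
$$\mathcal C=\{(K,P)\mid P\succeq0,\ \mathcal L(K,P)\preceq0\}.$$
Stability is not part of its definition, and it is closed in $\mathbb R^{m\times n}\times\mathbb S^n$.

**Lemma 1.** If $(K,P)\in\mathcal C$, then $K\in\mathcal K$ and $P_K\preceq P$. Every sublevel set $\{K\in\mathcal K\mid f_K\le c\}$ is compact.

*Proof.* Let $A_Kv=\lambda v$ with $\operatorname{Re}\lambda\ge0$. Then
$$0\ge v^{\mathsf H}\mathcal L(K,P)v=2\operatorname{Re}(\lambda)\,v^{\mathsf H}Pv+v^{\mathsf H}Qv+\|R^{1/2}Kv\|^2 .$$
All three terms are nonnegative, so $Qv=0$ and $Kv=0$. Hence $Av=\lambda v$, and $v=0$ by Assumption 1. Thus $K\in\mathcal K$, and (3) gives $P_K\preceq P$.

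It follows that the sublevel set is the projection of the closed set $\{(K,P)\in\mathcal C\mid\operatorname{tr}P\le c\}$. On this set $P$ is bounded. So is $K$, because $\rho(K-\kappa(P))\preceq-\mathcal R(P)$ by (2). The set is therefore compact, and so is its projection. ∎

**Lemma 2.** The cost has exactly one stationary point $K^*$ in $\mathcal K$, which is also its only minimizer. The matrix $P^*=P_{K^*}$ is the only positive semidefinite solution of $\mathcal R(P)=0$. Moreover, $K^*=\kappa(P^*)$ and
$$\mathcal L(K,P^*)=\rho(K-K^*)\quad\text{for all }K\in\mathbb R^{m\times n}.\tag{5}$$

*Proof.* Let $K,K+E\in\mathcal K$ and $F=K-\kappa(P_K)$. By (2), $\mathcal R(P_K)=-\rho(F)$. Applying (4) and (2) to the pair $(K+E,P_K)$ gives
$$f_{K+E}-f_K=\langle\rho(F+E)-\rho(F),\,Y_{K+E}\rangle.\tag{6}$$
The first-order term in $E$ shows that $\nabla f_K=2RFY_K$. Hence $K$ is stationary exactly when $F=0$, and then (6) is positive for all $E\ne0$. Every stationary point is thus a strict global minimizer, so there is at most one. One exists because $f$ attains its minimum by Lemma 1.

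At $K^*$ we have $F=0$, so $K^*=\kappa(P^*)$ and $\mathcal R(P^*)=0$, and (2) becomes (5). Conversely, let $P\succeq0$ and $\mathcal R(P)=0$. Then $K=\kappa(P)$ satisfies $\mathcal L(K,P)=0$. By Lemma 1, $K\in\mathcal K$, so $P=P_K$ and $K$ is stationary. Hence $P=P^*$. ∎

Thus $K^*$ and $P^*$ are the usual LQR gain and Riccati matrix.

### C. Policy Iteration and Gradient Flow

**Lemma 3.** Let $K_0\in\mathcal K$ and $\Lambda\succ0$. Started at $K_0$, the iteration $K_{k+1}=\kappa(P_{K_k})$ and the flow $\dot K=-\Lambda\nabla f_K$ exist for all $k\geq 0$ and $t\ge0$, stay in $\mathcal K$, and converge to $K^*$.

*Proof.* Let $K\in\mathcal K$ and $K'=\kappa(P_K)$. By (2), $\mathcal L(K',P_K)\preceq\mathcal L(K,P_K)=0$, so $K'\in\mathcal K$ by Lemma 1. By (6) with $E=-F$, this step lowers the cost by $d(K)=\langle\rho(K-K'),Y_{K'}\rangle$. The flow lowers the cost at the rate $d(K)=\langle\nabla f_K,\Lambda\nabla f_K\rangle$.

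In either case, $d$ is continuous on $\mathcal K$ and positive except at $K^*$, where it vanishes. The trajectory therefore stays in a compact sublevel set, and in particular the flow exists for all $t\ge0$.

Since $f\ge0$, the infimum of $d$ along the trajectory is zero. By compactness, $K^*$ lies in the closure of the trajectory, so the nonincreasing cost tends to $f_{K^*}$. Every limit point is then a minimizer and equals $K^*$. ∎

## III. Data-Driven Parameterizations

The data are exact measurements of (1) on intervals $[t_i,t_i+\delta]$, $i=1,\dots,T$. The symbol $\int_i$ denotes integration over the $i$th interval. Assumption 2 is in force for all CL results, and Assumption 3 for all IRL results.

### A. Closed-loop Parameterization

Let $\bar X$, $\tilde X$, and $\tilde U$ have the $i$th columns $x(t_i+\delta)-x(t_i)$, $\int_i x$, and $\int_i u$, respectively. By (1),
$$\bar X=A\tilde X+B\tilde U.\tag{7}$$

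**Assumption 2.** The rows of $\Theta=\begin{bmatrix}\tilde U\\ \tilde X\end{bmatrix}$ are linearly independent.

As in [1], put
$$\Pi=I-\tilde X^\dagger\tilde X,\qquad\tilde\Pi=I-\Theta^\dagger\Theta,\qquad H_d=\tilde U\Pi\tilde U^\top,\qquad G^p_K=\Theta^\dagger\begin{bmatrix}-K\\ I\end{bmatrix}.$$
Whenever $G\in\mathbb R^{T\times n}$ makes $\bar XG$ Hurwitz, let $P_G$ solve
$$(\bar XG)^\top P_G+P_G\bar XG+Q+\rho(\tilde UG)=0,$$
and let $f_G=\operatorname{tr}P_G$. This is a smooth function on an open subset of $\mathbb R^{T\times n}$. The admissible and optimal sets are
$$\mathcal G=\{G\mid\tilde XG=I,\ \bar XG\text{ Hurwitz}\},\qquad\mathcal G^*=\{G^p_{K^*}+N\mid\Theta N=0\}.$$

**Lemma 4.**

1. If $\tilde XG=I$ and $K=-\tilde UG$, then $G=G_K^p+\tilde\Pi G$ and $\bar XG=A_K$. Hence $G\in\mathcal G$ if and only if $K\in\mathcal K$, and in that case $P_G=P_K$.
2. We have $H_d\succ0$. The matrix $V=(\tilde U\Pi)^\dagger$ equals $\Pi\tilde U^\top H_d^{-1}$ and satisfies
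$$\tilde UV=I,\qquad\tilde XV=0,\qquad\bar XV=B,\qquad\tilde\Pi V=0.\tag{8}$$

*Proof.* The first claim follows from $G=\Theta^\dagger\Theta G+\tilde\Pi G$ and (7).

The matrix $\tilde U\Pi$ arises from $\tilde U$ by subtracting combinations of rows of $\tilde X$. Its rows are therefore independent and lie in the row space of $\Theta$. This gives $H_d=(\tilde U\Pi)(\tilde U\Pi)^\top\succ0$, the formula for $V$, and $\tilde\Pi V=0$. The formula gives $\tilde UV=I$ and $\tilde XV=0$, and then (7) gives $\bar XV=B$. ∎

### B. IRL Parameterization

Let $\Gamma_i^{xx}=\int_ixx^\top$ and $\Gamma_i^{ux}=\int_iux^\top$, and let $\Gamma_i^{\Delta x}$ be the increment of $xx^\top$ over the $i$th interval. The product rule gives
$$\Gamma_i^{\Delta x}=A\Gamma_i^{xx}+\Gamma_i^{xx}A^\top+B\Gamma_i^{ux}+(B\Gamma_i^{ux})^\top.\tag{9}$$

**Assumption 3.** The pairs $(\Gamma_i^{xx},\Gamma_i^{ux})$ span $\mathbb S^n\times\mathbb R^{m\times n}$.

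This is the condition of [1] that the vectorized pairs have rank $n(n+1)/2+mn$.

**Lemma 5.** Matrices $P,H\in\mathbb S^n$ and $M\in\mathbb R^{m\times n}$ satisfy
$$\langle P,\Gamma_i^{\Delta x}\rangle=\langle H,\Gamma_i^{xx}\rangle+2\langle M,\Gamma_i^{ux}\rangle,\qquad i=1,\dots,T,\tag{10}$$
if and only if $H=A^\top P+PA$ and $M=B^\top P$.

*Proof.* By (9), the equations say that $\bigl(A^\top P+PA-H,\ 2(B^\top P-M)\bigr)$ is orthogonal to every pair $(\Gamma_i^{xx},\Gamma_i^{ux})$. These pairs span the space. ∎

IRL evaluates a gain $K\in\mathcal K$ by solving (10) for $(P,M)$ with
$$H=K^\top M+M^\top K-Q-K^\top RK,$$
and assigns it the cost $\hat f_K=\operatorname{tr}P$. By Lemma 5, this linear system is equivalent to $M=B^\top P$ and $\mathcal L(K,P)=0$. Its only solution is $(P_K,B^\top P_K)$, so $\hat f_K=f_K$.

## IV. Policy Iteration

With $V=(\tilde U\Pi)^\dagger$, the CL iteration of [1] reads
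$$G_{k+1}=\tilde X^\dagger-V\bigl(\tilde U\tilde X^\dagger+R^{-1}V^\top\bar X^\top P_{G_k}\bigr).\tag{11}$$

**Theorem 1** ([1, Th. 7]). If $G_0\in\mathcal G$, then $G_k\in\mathcal G$ and $K_k=-\tilde UG_k\in\mathcal K$ for all $k$. Moreover, $K_k\to K^*$ and $G_k\to G^p_{K^*}\in\mathcal G^*$.

*Proof.* Let $G_k\in\mathcal G$. By Lemma 4, the last term in the parentheses of (11) is $\kappa(P_{K_k})$. Multiply (11) by $\tilde X$, $-\tilde U$, and $\tilde\Pi$ in turn. Using (8) and $\tilde\Pi\tilde X^\dagger=0$, we obtain
$$\tilde XG_{k+1}=I,\qquad K_{k+1}=\kappa(P_{K_k}),\qquad\tilde\Pi G_{k+1}=0.$$
The gains thus follow the iteration of Lemma 3, and $G_{k+1}=G^p_{K_{k+1}}\in\mathcal G$ by Lemma 4. Both limits follow from Lemma 3. ∎

## V. Convex Optimization Problems

### A. A Program Common to Both Parameterizations

Two of the programs in [1] have the form
$$\min\ \operatorname{tr}(QY)+\operatorname{tr}S\quad\text{s.t.}\quad\begin{bmatrix}S&R^{1/2}J\\ J^\top R^{1/2}&Y\end{bmatrix}\succeq0,\quad D+I\preceq0,\tag{12}$$
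with $Y\in\mathbb S^n$ and $S\in\mathbb S^m$. The CL version has the further variable $Z\in\mathbb R^{T\times n}$ and imposes
$$(Y,J,D)=\bigl(\tilde XZ,\ \tilde UZ,\ \bar XZ+Z^\top\bar X^\top\bigr).$$
The IRL version has the further variable $\nu\in\mathbb R^T$ and imposes
$$(Y,J,D)=\sum_{i=1}^T\nu_i\bigl(\Gamma_i^{xx},\ \Gamma_i^{ux},\ \Gamma_i^{\Delta x}\bigr).$$

**Theorem 2** ([1, Ths. 11, 16]). Both versions of (12) attain their minimum. Every minimizer satisfies $Y\succ0$ and $-JY^{-1}=K^*$.

*Proof.* By Assumption 2 or 3, every pair $(Y,J)\in\mathbb S^n\times\mathbb R^{m\times n}$ can be represented. By (7) or (9), $D=AY+YA^\top+BJ+J^\top B^\top$.

Take a feasible point. If $Yv=0$, the first constraint gives $Jv=0$. Then $v^\top Dv=0$, and the second constraint gives $v=0$. Hence $Y\succ0$. With $K=-JY^{-1}$ we have $D=A_KY+YA_K^\top$, and a Schur complement gives $\operatorname{tr}S\ge\langle K^\top RK,Y\rangle$. By (5) and $D\preceq-I$,
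$$\operatorname{tr}(QY)+\operatorname{tr}S\ \ge\ \langle\mathcal L(K,P^*),Y\rangle-\langle P^*,D\rangle\ \ge\ \langle\rho(K-K^*),Y\rangle+\operatorname{tr}P^*.$$
The choice $Y=Y_{K^*}$, $J=-K^*Y$, $S=R^{1/2}JY^{-1}J^\top R^{1/2}$ is feasible with $D=-I$. It makes both inequalities equalities and has value $\operatorname{tr}P^*$. This is therefore the minimum, and it requires $K=K^*$. ∎

### B. Closed-loop Parameterization

Let the columns of $N\in\mathbb R^{T\times(T-n)}$ span $\ker\tilde X$. The second CL program maximizes $\operatorname{tr}S$ over $Z\in\mathbb R^{T\times n}$ and $S\in\mathbb S^n$ subject to
$$\begin{bmatrix}\bar XZ+Z^\top\bar X^\top&Z^\top\tilde U^\top&SQ^{1/2}\\ \tilde UZ&-R^{-1}&0\\ Q^{1/2}S&0&-I\end{bmatrix}\preceq0,\qquad S=\tilde XZ\succeq0,\tag{13}$$
$$N^\top\bigl(\tilde U^\top R\tilde UZ+\bar X^\top\bigr)=0.\tag{14}$$

**Theorem 3** (extends [1, Th. 12]). Let $(A,Q^{1/2})$ be observable, as is the case when $Q\succ0$. The maximum is attained, and every maximizer satisfies $S^{-1}=P^*$ and $-\tilde UZS^{-1}=K^*$. Deleting (14) does not change the set of maximizers.

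*Proof.* If $P^*z=0$, the integral defining $P_{K^*}$ shows that $x(t)=e^{A_{K^*}t}z$ satisfies $Q^{1/2}x\equiv0$ and $K^*x\equiv0$. Then $\dot x=Ax$, and observability gives $z=0$. So $S^*=(P^*)^{-1}\succ0$ exists.

Consider the program without (14). If $S=\tilde XZ\succ0$ and $K=-\tilde UZS^{-1}$, then $\bar XZ=A_KS$. By a Schur complement, the block inequality in (13) is then equivalent to
$$S\,\mathcal L(K,S^{-1})\,S\preceq0.$$
In particular, $(Z^*,S^*)$ with $Z^*=G^p_{K^*}S^*$ is feasible.

For a feasible point with $S\succ0$, Lemma 1 gives $K\in\mathcal K$ and $S^{-1}\succeq P_K$, while (3) and (5) give $P_K\succeq P^*$. Hence $S\preceq S^*$. If $S$ is singular, apply this to the midpoint of $(Z,S)$ and $(Z^*,S^*)$, which is feasible by convexity. Again $S\preceq S^*$.

The maximizers are therefore the feasible points with $S=S^*$. For these, $\rho(K-K^*)=\mathcal L(K,P^*)\preceq0$, so $K=K^*$. Each of them satisfies (14), because $R\tilde UZ=-RK^*S^*=-B^\top$ and $\bar XN=B\tilde UN$. ∎

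### C. IRL Parameterization

The remaining two programs maximize $\operatorname{tr}P$ over $P\succeq0$. The first has the further variables $Z\in\mathbb S^n$ and $W\in\mathbb R^{n\times m}$, with the constraints
$$\text{(10) for }(H,M)=(Z-Q,\,W^\top),\qquad\begin{bmatrix}Z&W\\ W^\top&R\end{bmatrix}\succeq0.\tag{15}$$
The second has the further variables $H\in\mathbb S^n$ and $K^+\in\mathbb R^{m\times n}$, with the constraints
$$\text{(10) for }M=RK^+,\qquad\begin{bmatrix}H+Q&(K^+)^\top\\ K^+&R^{-1}\end{bmatrix}\succeq0.\tag{16}$$

**Theorem 4** ([1, Ths. 14, 15]). Each of these programs has a unique maximizer, at which $P=P^*$. There, $R^{-1}W^\top=K^*$ in (15) and $K^+=K^*$ in (16).

*Proof.* By Lemma 5, the equalities say that $Z-Q=H=A^\top P+PA$ and $R^{-1}W^\top=K^+=\kappa(P)$. By Schur complements, both block inequalities become $\mathcal R(P)\succeq0$, which $P^*$ satisfies. For any feasible $P$, (2) gives $\mathcal L(K^*,P)\succeq0$, and (3) gives $P\preceq P^*$. Hence $\operatorname{tr}P<\operatorname{tr}P^*$ unless $P=P^*$. ∎

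## VI. Policy Gradient Flows

### A. Closed-loop Parameterization

**Theorem 5** ([1, Th. 17]). Let $\alpha>0$ and $G(0)\in\mathcal G$. The solution of
$$\dot G=-\alpha\Pi\nabla f_G\tag{17}$$
exists and lies in $\mathcal G$ for all $t\ge0$, and $\tilde\Pi G(t)$ is constant. Its gain $K(t)=-\tilde UG(t)$ obeys
$$\dot K=-\alpha H_d\nabla f_K,\tag{18}$$
where $H_d\succ0$. As $t\to\infty$, we have $K(t)\to K^*$ and $G(t)\to G^p_{K^*}+\tilde\Pi G(0)\in\mathcal G^*$.

*Proof.* By Lemma 4, $H_d\succ0$, and $f_G=f_K$ on $\mathcal G$ with $K=-\tilde UG$. Differentiating this identity in the directions $\Pi E$, which preserve $\tilde XG=I$, gives
$$\Pi\nabla f_G=-\Pi\tilde U^\top\nabla f_K=-VH_d\nabla f_K.$$
Let $K(t)$ be the solution of (18) with $K(0)=-\tilde UG(0)$ given by Lemma 3, and set
$$G(t)=G(0)-V\bigl(K(t)-K(0)\bigr).$$
By (8), $\tilde XG(t)=I$, $-\tilde UG(t)=K(t)$, and $\tilde\Pi G(t)=\tilde\Pi G(0)$. Hence $G(t)\in\mathcal G$ and
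$$\dot G=\alpha VH_d\nabla f_K=-\alpha\Pi\nabla f_G.$$
The vector field is smooth, so $G(t)$ is the unique solution of (17). Finally, $G(t)=G^p_{K(t)}+\tilde\Pi G(0)$ by Lemma 4, and $K(t)\to K^*$ by Lemma 3. ∎

### B. IRL Parameterization

**Theorem 6** ([1, Th. 18]). Let $\alpha>0$ and $K(0)\in\mathcal K$. The solution of $\dot K=-\alpha\nabla\hat f_K$ exists and lies in $\mathcal K$ for all $t\ge0$. It converges to $K^*$, the only minimizer of $\hat f_K$ on $\mathcal K$.

*Proof.* Since $\hat f_K=f_K$ by Section III-B, this follows from Lemma 2 and from Lemma 3 with $\Lambda=\alpha I$. ∎

## VII. Discussion

Most of the individual ingredients are known.

- Identities (2) and (3), and the comparison $P\preceq P^*$ in Theorem 4, are classical [7], [8].
- The eigenvector test in Lemma 1 is the standard detectability argument [13]. It is applied at the stability boundary in [10].
- Keeping a Lyapunov matrix as an additional variable is common practice, and is developed systematically in [14].
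- The gradient is read off from the cost difference (6) in [12, Lemma 5.1]. For $Q\succ0$, the Riccati solution is obtained from a minimizer of the cost in [11].
- Lemma 5 is the rank argument of [3], [4], which [1] also uses. The proof that $Y\succ0$ in Theorem 2 is taken from [1], and the lower bound that follows it is weak duality written out (compare [9]).

The simplification comes from three steps. First, on the closed set $\mathcal C$, identity (2) bounds the gain in terms of the value matrix. This removes both the Gramian estimate and the separate analysis of the boundary. The same lemma also supplies the Riccati solution and the stability of the PI iterates. Second, the identities (8) verify the CL iteration by three multiplications and express the CL flow explicitly in terms of its gain. Third, Lemma 1 and a midpoint argument establish exactness of the relaxation (13), a step that [1] justifies only briefly, and they do so without (14).

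The argument gives no convergence rates, and the eight theorems of [1] claim none. The additional estimates in [10], [11] do provide exponential rates for the model-based flow.

## VIII. Conclusion

For noise-free data and under the hypotheses of [1], its policy iteration, five convex programs, and two gradient flows are justified by a completed square, the Lyapunov integral, and linear algebra on the data. Compactness and stability both follow from one lemma on the Lyapunov inequality. In the same setting, the inverse Riccati program can be solved without its stationarity constraint.
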